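# Learning Autonomous Linear Systems at the Optimal Rate in the Number and Length of Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of a partially measured linear system of order $n$, driven only by noise, from $N$ output trajectories of length $T$. The known bounds for this problem decay at best like $N^{-1/2}$, do not improve with $T$, and exclude unstable systems whose initial state has non-zero mean. We give an estimator that learns the multi-step Kalman predictor, the system matrices and the Kalman gain with error $O(\sqrt{\log(1/\delta)/(NT)})$ at confidence $1-\delta$, for any spectral radius and any initial mean. Besides a lower bound on the product $NT$, it needs only $T\ge 2n+1$ and $N\ge g$, where $g$ is the largest geometric multiplicity of an eigenvalue outside the unit circle. We prove that the rate and both thresholds are sharp in the worst case. The bound on the system matrices extends to trajectories of unequal lengths and, given $n$ trajectories, to arbitrary initial states.

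## I. Introduction

Subspace methods [2] recover a state-space model from measured outputs even when no input can be applied. Tsiamis and Pappas [3] gave finite sample guarantees for one long trajectory, assuming that the system is not unstable and that its Kalman filter starts in steady state.

Xin, Chiu and Sundaram [1] removed the steady state assumption by using $N$ independent trajectories. Their main theorem bounds the error in the matrix $G$ that predicts the last $f$ outputs of a trajectory from its first $p$ outputs. The rate is $N^{-1/2}$ if the initial state has zero mean. Otherwise the trajectories must have length of order $\log N$, logarithmic factors appear, and unstable systems are not covered. In every case $N$ must grow linearly with $p$, and longer trajectories do not reduce the bound. The effect of trajectory length and the use of unequal lengths are left open in [1]. A later analysis [4] obtains the rate $(\log N)^{5/2}/\sqrt N$ for a class of marginally stable systems. The bounds of [5], which uses controlled inputs, do not decrease with the length either.

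More is known when the state is measured exactly. Tu, Frostig and Soltanolkotabi [6] prove the rate $1/\sqrt{NT}$ from a zero initial state, and Zhou and Tu [7] sharpen its dependence on the system. For unstable systems, both require $N$ to exceed a universal multiple of $n$. One fully measured trajectory suffices when the unstable eigenvalues have geometric multiplicity one [8], [9], and least squares can be inconsistent otherwise [10], [11].

These results do not transfer directly to hidden states. Pooling over time requires a regression on a short past, which is biased, and the usual remedy of lengthening the past costs logarithmic factors. We discard the regression coefficient and keep the residuals. Their covariance turns out to be close to an exact output covariance of the true system, for some other initial covariance. Every such matrix determines the system.

### A. Contributions

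- We estimate the matrix $G$ of [1] at rate $1/\sqrt{NT}$, with no logarithm of $N$ or $T$ and no restriction on the spectral radius or initial mean (Theorem 1).
- We estimate the system matrices at the corresponding rate from trajectories of unequal lengths. With $n$ trajectories, the bound is uniform over all initial states (Theorem 2).
- We show that the rate, the required number of trajectories and the required length cannot be improved (Theorem 3).

Several tools come from earlier work. Comparing a Gram matrix with its mean before applying a self-normalized bound follows [6]. Separating modes by polynomial filters is classical [12]. The realization step combines the displacement structure of state-space covariances [13] with the Ho–Kalman construction [14], and the gains come from the covariance form of the Kalman filter [15].

## II. Mathematical notation and terminology

We write $\|\cdot\|$ for the spectral norm, $*$ for the conjugate transpose, $\dagger$ for the pseudoinverse and $\sigma_j$ for the $j$-th largest singular value. The number $g(A)$ is the largest geometric multiplicity of an eigenvalue of $A$ with modulus greater than one. If there is no such eigenvalue, $g(A)=1$. Throughout, $\delta\in(0,1/e]$ and $\ell=\log(1/\delta)$.

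The letter $c$ denotes a sufficiently large constant that may change from line to line. Its permitted dependencies are given in Section III. For random positive semidefinite matrices, $U\lesssim V$ means that
$$\mathbb P(U\preceq c\,s^{-c}\,V)\ge 1-s\quad\text{for all }s\in(0,1).$$
This relation is transitive. It is preserved by congruences and by sums with a bounded number of terms. Lemma 4 in the Appendix gives three further properties.

## III. Problem formulation

The system is
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,\tag{1}$$
with $x_k\in\mathbb R^n$, $y_k\in\mathbb R^m$, $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$. The order $n$ is known.

We observe $y^i_k$ for $1\le i\le N$ and $0\le k<T_i$, where $T_1\ge\dots\ge T_N$. Trajectory $i$ starts from $x_0^i\sim\mathcal N(\mu_i,\Sigma_0)$ with $\Sigma_0\succeq0$. All initial states and noise vectors are independent. We call the data *homogeneous* if $T_i=T$ and $\mu_i=\mu$ for all $i$. This is the setting of [1].

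**Assumption 1.** $R\succ0$, $(A,C)$ is observable, and $(A,Q^{1/2})$ is controllable.

The Kalman gains are defined by $P_0=\Sigma_0$ and
$$K_k=AP_kC^*(CP_kC^*+R)^{-1},\qquad P_{k+1}=(A-K_kC)P_kA^*+Q.$$
Under Assumption 1, $(P_k,K_k)$ converges to the same limit $(P,K)$ from every $P_0\succeq0$, and $A-KC$ has spectral radius below one [15].

**Assumption 2.** $(A,K)$ is controllable.

Both assumptions are made in [1]. We do not need the additional rank condition that [1] places on the time-varying gains.

**Assumption 3.** For $r=g(A)$ or for $r=n$, we have $N\ge r$ and $T_1=\dots=T_r$. In addition, either $T_N\ge3n+1$, or the data are homogeneous with $T\ge2n+1$.

The condition $T_1=\dots=T_r$ can be enforced by shortening the $r-1$ longest trajectories.

Let $\mathcal O_l$ have block rows $C,CA,\dots,CA^{l-1}$. For homogeneous data, fix a horizon $1\le f<T$ and put $p=T-f$. Let $\mathcal K_p$ have block columns
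$$(A-K_{p-1}C)\cdots(A-K_{j+1}C)K_j,\qquad j=0,\dots,p-1.$$
Our goal is to estimate
$$G=\mathcal O_f\mathcal K_p,\tag{2}$$
and to estimate $(A,C,K)$ up to similarity. For the upper bounds we choose the state basis so that $\mathcal O_{n+1}^*\mathcal O_{n+1}=I$. This changes neither $G$ nor the law of the data.

Constants may depend on $(A,C,Q,R,\Sigma_0)$ and $f$. When $r<n$, they may also depend on an upper bound for $\max_i\|\mu_i\|$. They never depend on $N$, the lengths, $p$ or $\delta$.

## IV. Subspace identification technique

Put $L=2n+1$. Let $\Gamma(\Sigma)$ be the covariance of the stacked outputs $y_0,\dots,y_{2n}$ when $x_0$ has covariance $\Sigma$. Then
$$\Gamma(\Sigma)=\mathcal O_L\Sigma\mathcal O_L^*+\Gamma(0).\tag{3}$$
In the algorithms below, the output is arbitrary if a required inverse does not exist.

### A. Linear regression

For homogeneous data with $N\ge2$, let $\hat\Gamma_0$ be the centered sample covariance of the $N$ vectors $(y^i_0,\dots,y^i_{2n})$, with divisor $N-1$.

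**Algorithm 1 (Residual covariance).**

1. If the data are homogeneous and $T\le3n$, set $M=N-1$ and return $\hat\Gamma=\hat\Gamma_0$.
2. Otherwise set $H_i=T_i-3n$ and $M=\sum_iH_i$. Form $Y_-$ and $Y_+$ with one column for each pair $(i,t)$, $0\le t<H_i$. The column of $Y_-$ stacks $y^i_t,\dots,y^i_{t+n-1}$, and that of $Y_+$ stacks $y^i_{t+n},\dots,y^i_{t+3n}$.
3. With $\mathcal P$ the orthogonal projector onto the row space of $Y_-$, return $\hat\Gamma=M^{-1}Y_+(I-\mathcal P)Y_+^*$.

### B. Realization

For a symmetric matrix $\Gamma$ with $m\times m$ blocks $\Gamma_{jk}$, $0\le j,k\le2n$, define
$$\Gamma^{\mathrm c}=[\Gamma_{j+1,0}]_{0\le j<2n},\qquad \Gamma^{\mathrm d}=[\Gamma_{j+1,k+1}-\Gamma_{jk}]_{0\le j,k<2n}.$$
Let $\Psi_0,\dots,\Psi_{2n-1}$ be the block rows of $[\Gamma^{\mathrm c}\ \ \Gamma^{\mathrm d}]$, and define the linear map
$$\mathcal H(\Gamma)=[\Psi_{j+k}]_{0\le j\le n,\ 0\le k<n}.$$

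**Algorithm 2 (Realization and predictor).**

1. Let $\hat U$ contain the $n$ leading left singular vectors of $\mathcal H(\hat\Gamma)$, and let $\hat C$ be its first block row. Set $\hat A=(\hat U^u)^\dagger\hat U^l$, where $\hat U^u$ omits the last block row and $\hat U^l$ omits the first. Build the matrices $\hat{\mathcal O}_l$ from $(\hat A,\hat C)$.
2. Set $\hat B=\hat{\mathcal O}_{2n}^\dagger\hat\Gamma^{\mathrm c}$ and $\hat\Delta=\hat{\mathcal O}_{2n}^\dagger\hat\Gamma^{\mathrm d}\hat{\mathcal O}_{2n}^{\dagger*}$. Let $\hat\Lambda$ be the $(0,0)$ block of $\hat\Gamma$.
3. If the data are homogeneous and $N\ge T\ell$, set $W_0=\hat{\mathcal O}_L^\dagger(\hat\Gamma_0-\hat\Gamma)\hat{\mathcal O}_L^{\dagger*}$. Otherwise set $W_0=0$.
4. Iterate
$$\hat K_k=(\hat AW_k\hat C^*+\hat B)(\hat CW_k\hat C^*+\hat\Lambda)^{-1},$$
$$W_{k+1}=\hat AW_k\hat A^*+\hat\Delta-\hat K_k(\hat CW_k\hat C^*+\hat\Lambda)\hat K_k^*.$$
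5. Return $\hat A$, $\hat C$ and the gains. For homogeneous data, also return the matrix $\hat G$ obtained by substituting them into (2).

## V. Main results

We first show that every matrix $\Gamma(\Sigma)$ determines the system. We then show that $\hat\Gamma$ is close to one of these matrices, and follow the error through Algorithm 2. Assumptions 1–3 are in force up to and including Theorem 2, and we write $\epsilon=\sqrt{\ell/M}$.

**Proposition 1.** *Let $\Sigma\succeq0$, $B=A\Sigma C^*$ and $\Delta=A\Sigma A^*+Q-\Sigma$. Then $\Gamma=\Gamma(\Sigma)$ satisfies*
$$\Gamma_{00}=C\Sigma C^*+R,\qquad\Gamma^{\mathrm c}=\mathcal O_{2n}B,\qquad\Gamma^{\mathrm d}=\mathcal O_{2n}\Delta\mathcal O_{2n}^*.\tag{4}$$
*Moreover, $\mathcal H(\Gamma)$ has rank $n$ and the same column space as $\mathcal O_{n+1}$.*

*Proof.* The first two identities follow from (1). The windows $(y_0,\dots,y_{2n-1})$ and $(y_1,\dots,y_{2n})$ start from state covariances $\Sigma$ and $\Sigma+\Delta$, and their noise contributions have equal covariance. This gives the third identity. Hence
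$$\mathcal H(\Gamma)=\mathcal O_{n+1}[\mathcal B\ \ A\mathcal B\ \cdots\ A^{n-1}\mathcal B],\qquad\mathcal B=[B\ \ \Delta\mathcal O_{2n}^*].$$
It remains to show that $(A,\mathcal B)$ is controllable.

Suppose not. Then some complex $v\ne0$ satisfies $A^*v=\lambda v$, $B^*v=\lambda C\Sigma v=0$ and $\Delta v=0$. By controllability of $(A,Q^{1/2})$,
$$(1-|\lambda|^2)v^*\Sigma v=v^*Qv>0,$$
so $|\lambda|<1$. The conditions on $v$ and the Riccati equation give, respectively,
$$\Sigma v=\lambda(A-KC)\Sigma v+Qv,\qquad Pv=\lambda(A-KC)Pv+Qv.$$
Since $I-\lambda(A-KC)$ is invertible, $Pv=\Sigma v$. Thus $K^*v=\lambda(CPC^*+R)^{-1}C\Sigma v=0$, contradicting Assumption 2. ∎

For Propositions 2 and 3, suppose that $T_N\ge3n+1$. Let $X$ have columns $x_t^i$, indexed like those of $Y_-$. To compare $XX^*$ with its mean, we use the following result.

**Lemma 1** ([16, Theorem 8]). *If $q$ is a real polynomial of degree at most $k$, $Z$ is Gaussian and $\mathbb E|q(Z)|>0$, then $\mathbb P(|q(Z)|\le s\,\mathbb E|q(Z)|)\le c_0ks^{1/k}$ for all $s>0$, where $c_0$ is universal.*

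**Proposition 2.** $\mathbb E[XX^*]\lesssim XX^*+MI$.

*Proof.* **Reduction to $r$ trajectories.** For $r\le j\le N$, let $U_j$ be the sum of $x^i_tx_t^{i*}$ over $j-r<i\le j$ and $t<H_j$. Each such state is a column of $X$. Because $H_1=\dots=H_r$, each column of $X$ occurs in at least one and at most $r$ of these sums. Therefore
$$XX^*\preceq\sum_jU_j\preceq rXX^*,\qquad\sum_jH_j\le M.$$
By Lemma 4(b), it suffices to prove, uniformly in $H$, that
$$\mathbb EU\lesssim U+HI,\qquad U=\sum_{t<H}X_tX_t^*,\tag{5}$$
where $X_t\in\mathbb R^{n\times r}$ collects the states of $r$ trajectories at time $t$.

**The case $r=n$.** Let $\tilde X_t=X_t-\mathbb EX_t$ and $\Theta_t=\operatorname{Cov}(x_t)$. By Lemma 4(a),
$$\mathbb E[X_tX_t^*]\preceq2X_tX_t^*+2\tilde X_t\tilde X_t^*+n\Theta_t\lesssim X_tX_t^*+\Theta_t.$$
For $t<n$ we have $\Theta_t\preceq cI$.

For $t\ge n$ we have $\Theta_t\succ0$, and the square matrix $\Theta_t^{-1/2}X_t$ has independent Gaussian columns with identity covariance. Whatever their means, each column is within distance $s$ of the span of the others with probability at most $s$. These distances are the reciprocals of the row norms of the inverse. The inverse therefore has norm at most $\sqrt n/s$ with probability at least $1-ns$, so $\Theta_t\lesssim X_tX_t^*$.

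Thus $\mathbb E[X_tX_t^*]\lesssim X_tX_t^*+I$ for all $t$. Lemma 4(b) gives (5), with a constant independent of the means.

**The case $r=g(A)<n$.** Let $\Pi_t=\sum_{k<t}A^kQA^{*k}$. Since $\Pi_n\succ0$ and the initial second moments are bounded,
$$\mathbb E[x_tx_t^*]\preceq c\Pi_{t+n},\qquad\mathbb EU\preceq cV,\qquad V:=\sum_{t<H+n}\Pi_t.$$
Put $h=\lfloor H/(2n+1)\rfloor$. If $h<2n$, then $H$ is bounded and (5) is immediate. Assume $h\ge2n$.

For $0\le t\le H-n$, let $J_t=I+\sum_{k<n}X_{t+k}X_{t+k}^*$. Then $\sum_tJ_t\preceq nU+HI$. Any fixed polynomial $F$ in $A$ can be written as $\sum_{k<n}a_kA^k$. The difference $FX_t-\sum_{k<n}a_kX_{t+k}$ is a fixed linear function of fewer than $n$ steps of noise. Lemma 4(a) gives
$$FX_tX_t^*F^*\lesssim J_t.\tag{6}$$

Decompose $I$ into spectral projectors $E$ of $A$: one for the eigenvalues inside the unit circle, one for those outside, and one for each eigenvalue on it. Each $E$ is a polynomial in $A$, and $V\preceq n\sum_EEVE^*$. It is enough to prove $EVE^*\lesssim U+HI$ for each $E$. We work on the range of $E$, and call its dimension $d$.

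*Inside the circle.* Here $E\Pi_tE^*$ is bounded, so $EVE^*\preceq cHI$.

*Outside the circle.* The projector $E$ is real. Let $A_e$ be the restriction of $A$ to its range, and put $t_0=H-n$. Then
$$\|A_e^{-t_0}EVE^*(A_e^{-t_0})^*\|\le c\sum_{j>-2n}(j+2n)\|A_e^{-j}\|^2\le c.\tag{7}$$
The columns of $Z=A_e^{-t_0}EX_{t_0}$ have the form $Ex_0+\sum_{k=1}^{t_0}A_e^{-k}Ew_{k-1}$. They are independent Gaussians with bounded means. Since $t_0\ge n$, their covariances lie between $c^{-1}I$ and $cI$.

Consider the nonnegative polynomial
$$q(Z)=\det\sum_{k<n}A_e^kZZ^*A_e^{*k}.$$
Every eigenvalue of $A_e$ has geometric multiplicity at most $r$. By the rational canonical form, the range of $E$ is a sum of at most $r$ cyclic subspaces, so $q$ is not identically zero. Compactness of the set of means and covariances then gives $\mathbb Eq(Z)\ge1/c$. Lemmas 1 and 4(c) yield $I\lesssim\sum_{k<n}A_e^kZZ^*A_e^{*k}$. With (7) and (6), we obtain
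$$EVE^*\preceq cA_e^{t_0}A_e^{*t_0}\lesssim\sum_{k<n}A^kEX_{t_0}X_{t_0}^*E^*A^{*k}\lesssim J_{t_0}.$$

*On the circle.* For any $u$, the function $\phi(k)=u^*EA^kQA^{*k}E^*u\ge0$ is a polynomial in $k$ of degree less than $2n$, because the phase of the eigenvalue cancels.

Put $h'=\lfloor h/(2n)\rfloor$. For $0\le j<h'$, interpolate $\phi$ at $j,j+h',\dots,j+(2n-1)h'$. The Lagrange basis is bounded by $c$ on $[0,H+n]$, since $H+n\le ch'$. Averaging over $j$ gives $\phi(k)\le(c/h)\sum_{l<h}\phi(l)$ on this interval. Hence, with $\Theta=E\Pi_hE^*\succ0$,
$$E\Pi_{H+n}E^*\preceq c\Theta,\qquad EVE^*\preceq ch\Theta.\tag{8}$$

Fix one trajectory and $0\le t<h$. Set $\xi_j=\Theta^{-1/2}Ex_{t+jh}$ for $1\le j\le d$. These vectors have bounded second moments by (8). Given the states up to time $t+(j-1)h$, the vector $\xi_j$ is Gaussian with Hermitian covariance $I$.

Take a unit vector orthogonal to $\xi_1,\dots,\xi_{j-1}$. The real or the imaginary part of its inner product with $\xi_j$ has conditional variance at least $1/2$. So $\xi_j$ is within distance $s$ of the span of its predecessors with probability at most $2s$. It follows that $\det\sum_j\xi_j\xi_j^*\ge s^{2d}$ with probability at least $1-2ds$.

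Lemma 4(c) and (6) give $\Theta\lesssim\sum_{j=1}^dJ_{t+jh}$. As $t$ and $j$ vary, the indices $t+jh$ are distinct and at most $H-n$. Summing over $t$ by Lemma 4(b) gives $h\Theta\lesssim U+HI$, and (8) finishes the proof. ∎

We next bound the noise terms, using two published inequalities.

**Lemma 2** ([17, Theorem 1]). *Let $(\mathcal F_j)$ be a filtration. Suppose the vector $\varphi_j$ is $\mathcal F_{j-1}$-measurable, and $\eta_j$ is $\mathcal F_j$-measurable and standard normal given $\mathcal F_{j-1}$. Let $V\succ0$ be deterministic and $U=\sum_{j\le M}\varphi_j\varphi_j^*$. With probability at least $1-\delta$,*
$$\Big\|(U+V)^{-1/2}\sum_{j\le M}\eta_j\varphi_j\Big\|^2\le\log\det(I+V^{-1}U)+2\ell.$$

**Lemma 3** ([18, Lemma 1]). *If $z\sim\mathcal N(0,\Theta)$ and $s>0$, then with probability at least $1-2e^{-s}$,*
$$\big|\|z\|^2-\operatorname{tr}\Theta\big|\le2\sqrt{s\|\Theta\|\operatorname{tr}\Theta}+2s\|\Theta\|.$$

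Write $(w^i_t,v^i_t)=\operatorname{diag}(Q,R)^{1/2}\zeta^i_t$ with $\zeta^i_t$ standard normal. Let $X_+$ have columns $x^i_{t+n}$. Then
$$Y_-=\mathcal O_nX+\Xi_-,\qquad Y_+=\mathcal O_LX_++\Xi_+,\qquad X_+=A^n\mathcal O_n^\dagger Y_-+D.\tag{9}$$
Column $(i,t)$ of $\Xi_-$ and of $D$ is a fixed linear function of $\zeta^i_t,\dots,\zeta^i_{t+n-1}$. The same column of $\Xi_+$ is a fixed linear function of $\zeta^i_{t+n},\dots,\zeta^i_{t+3n}$, with covariance $\Gamma(0)$.

Let $\mathcal Z$ have columns $(\zeta^i_t,\dots,\zeta^i_{t+3n})$. For a unit vector $u$, the entries of $\mathcal Z^*u$ have unit variance, and each is correlated with at most $6n$ others. Their covariance matrix thus has norm at most $6n+1$. Applying Lemma 3 on a $1/4$-net shows that, for $M\ge\ell$,
$$\|M^{-1}\mathcal Z\mathcal Z^*-I\|\le c\epsilon\tag{10}$$
with probability at least $1-\delta$.

For homogeneous data of any length $T\ge L$, the matrix $(N-1)\hat\Gamma_0$ is Wishart with $N-1$ degrees of freedom and scale $\Gamma(\Sigma_0)$, whatever $\mu$ is. The same argument gives, for $N\ge\max\{2,\ell\}$,
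$$\|\hat\Gamma_0-\Gamma(\Sigma_0)\|\le c\sqrt{\ell/N}\tag{11}$$
with probability at least $1-\delta$.

Dividing $\delta$ by a constant only changes $c$. We use this without comment when intersecting a bounded number of events.

**Proposition 3.** *If $M\ge c\ell$, then $\|\Xi_+\mathcal P\|\le c\sqrt\ell$ with probability at least $1-\delta$.*

*Proof.* Let $(\Xi,\Phi)$ be either $(\Xi_-,X)$ or $(\Xi_+,Y_-)$, and put $V_\Phi=\mathbb E[\Phi\Phi^*]+MI$. We claim that for deterministic $\tau\in(0,1]$, with probability at least $1-\delta$,
$$\|\Xi\Phi^*(\Phi\Phi^*+\tau V_\Phi)^{-1/2}\|^2\le c\big(\ell+\log(1/\tau)\big).\tag{12}$$

Each row of $\Xi$ is a fixed combination of boundedly many rows of $\mathcal Z$. Such a row lists one coordinate of $\zeta^i_{t+k}$ for a fixed $k$, with $k\ge n$ in the second case. Order the pairs $(i,t)$ lexicographically. Before step $(i,t)$, reveal all initial states, the noise of earlier trajectories, and $\zeta^i_s$ for $s<t+k$. Column $(i,t)$ of $\Phi$ is then known, so Lemma 2 applies with $V=\tau V_\Phi$. Markov's inequality gives $\operatorname{tr}(V_\Phi^{-1}\Phi\Phi^*)\le c/\delta$, which bounds the determinant and proves (12).

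By Proposition 2, there is a deterministic $\tau\in(0,1]$ with $\log(1/\tau)\le c\ell$ such that, with probability at least $1-\delta$,
$$\tau V_X\preceq XX^*+MI.\tag{13}$$
Work on the event where (10), (13) and the first case of (12) hold. For a unit vector $u$, put $a=\|X^*\mathcal O_n^*u\|$. The columns of $\Xi_-$ have covariance at least $\lambda_{\min}(R)I$, so
$$\|Y_-^*u\|^2\ge a^2-c\sqrt\ell\,(a+\sqrt M)+M(\lambda_{\min}(R)-c\epsilon)\ge\tfrac12a^2+\tfrac12M\lambda_{\min}(R)$$
when $M\ge c\ell$.

Since $V_{Y_-}\preceq\mathcal O_nV_X\mathcal O_n^*+cMI$, this bound and (13) imply $(\tau/c)V_{Y_-}\preceq Y_-Y_-^*$. The second case of (12), with $\tau/c$ in place of $\tau$, now gives
$$\|\Xi_+\mathcal P\|=\|\Xi_+Y_-^*(Y_-Y_-^*)^{-1/2}\|\le c\sqrt\ell.\qquad∎$$

**Proposition 4.** *If $M\ge c\ell$, then with probability at least $1-\delta$ there is a random matrix $\Sigma$ such that*
$$0\preceq\Sigma\preceq cI,\qquad\|\hat\Gamma-\Gamma(\Sigma)\|\le c\epsilon.$$

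*Proof.* If Algorithm 1 stops at its first step, take $\Sigma=\Sigma_0$ and use (11).

Otherwise, (9) gives $Y_+(I-\mathcal P)=(\mathcal O_LD+\Xi_+)(I-\mathcal P)$. Take $\Sigma=M^{-1}D(I-\mathcal P)D^*$. By (3),
$$\hat\Gamma-\Gamma(\Sigma)=\Big(\frac{\Xi_+\Xi_+^*}M-\Gamma(0)\Big)-\frac{\Xi_+\mathcal P\Xi_+^*}M+\Upsilon+\Upsilon^*,$$
where $\Upsilon=M^{-1}\mathcal O_L(D\Xi_+^*-D\mathcal P\Xi_+^*)$.

By (10), the first term has norm at most $c\epsilon$, and $\|D\|\le c\sqrt M$. The latter bounds $\Sigma$. Since $D$ and $\Xi_+$ use disjoint rows of $\mathcal Z$, (10) also gives $\|D\Xi_+^*\|\le cM\epsilon$. Finally, Proposition 3 gives $\|D\mathcal P\Xi_+^*\|\le c\sqrt{M\ell}$ and $\|\Xi_+\mathcal P\Xi_+^*\|\le c\ell$. ∎

The bias of the short regression is contained entirely in $\Sigma$, which need not converge and is never estimated. For the analysis only, define
$$\hat Q=\hat\Delta+\Sigma-\hat A\Sigma\hat A^*,\qquad\hat S=\hat B-\hat A\Sigma\hat C^*,\qquad\hat R=\hat\Lambda-\hat C\Sigma\hat C^*,$$
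after aligning the estimates as in the next proposition.

**Proposition 5.** *Suppose $M\ge c\ell$ and the event of Proposition 4 holds. After an orthogonal change of basis of the estimates, $\hat\theta=(\hat A,\hat C,\hat Q,\hat S,\hat R)$ is within $c\epsilon$ of $\theta=(A,C,Q,0,R)$ in every component.*

*Proof.* Write $\mathcal H=\mathcal H(\Gamma(\Sigma))$ and $\hat{\mathcal H}=\mathcal H(\hat\Gamma)$. Proposition 1 and compactness of $\{0\preceq\Sigma\preceq cI\}$ give $\sigma_n(\mathcal H)\ge1/c$. Since $\sigma_{n+1}(\hat{\mathcal H})\le\|\hat{\mathcal H}-\mathcal H\|$,
$$\|(I-\hat U\hat U^*)\mathcal O_{n+1}\|\le\frac{\|(I-\hat U\hat U^*)\mathcal H\|}{\sigma_n(\mathcal H)}\le\frac{2\|\hat{\mathcal H}-\mathcal H\|}{\sigma_n(\mathcal H)}\le c\epsilon.$$
Aligning principal vectors gives an orthogonal $\mathcal T$ with $\|\hat U\mathcal T^*-\mathcal O_{n+1}\|\le c\epsilon$. Replace $\hat U$ by $\hat U\mathcal T^*$. This changes the state basis throughout Algorithm 2 and leaves $\hat G$ unchanged.

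The bound on $\hat C$ follows. For small $\epsilon$ we have $\sigma_n(\hat U^u)\ge\sigma_n(\mathcal O_n)/2$, so
$$\|\hat A-A\|=\|(\hat U^u)^\dagger(\hat U^l-\hat U^uA)\|\le c\epsilon.$$
The pseudoinverse is Lipschitz near a matrix of full column rank. By (4), the triple $(\hat B,\hat\Delta,\hat\Lambda)$ is therefore within $c\epsilon$ of $(B,\Delta,C\Sigma C^*+R)$. Since $\Sigma$ is bounded, the remaining claims follow. ∎

We can now bound the error in $G$.

**Theorem 1 (Error of the predictor).** *Let Assumptions 1 and 2 hold. Let the data be homogeneous, with $N\ge g(A)$ and $T\ge2n+1$. If $NT\ge c\log(1/\delta)$, then with probability at least $1-\delta$,*
$$\|\hat G-G\|\le c\sqrt{\frac{\log(1/\delta)}{NT}}.$$
*If $N\ge n$, the constant does not depend on $\mu$.*

*Proof.* Assumption 3 holds with $r=n$ if $N\ge n$, and with $r=g(A)$ otherwise. For large $NT$, both branches of Algorithm 1 have $M\ge NT/(6n)$, so $\epsilon\le c\sqrt{\ell/(NT)}$.

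Work in the setting of Proposition 5, and put $\hat P_k=W_k+\Sigma$. Step 4 of Algorithm 2 becomes
$$\begin{aligned}\hat K_k&=(\hat A\hat P_k\hat C^*+\hat S)(\hat C\hat P_k\hat C^*+\hat R)^{-1},\\ \hat P_{k+1}&=\hat A\hat P_k\hat A^*+\hat Q-\hat K_k(\hat C\hat P_k\hat C^*+\hat R)\hat K_k^*.\end{aligned}\tag{14}$$
Let $\eta=\|\hat P_0-\Sigma_0\|$. There are two cases.

- If $N\ge T\ell$, then (3), (11) and Propositions 4 and 5 give $\eta\le c\sqrt{\ell/N}$. Since $(\ell/N)^2\le\ell/(NT)$, the hypothesis makes $\eta$ as small as needed.
- If $N<T\ell$, then $\hat P_0=\Sigma\succeq0$ and $\eta\le c$. In this case $1/T<\sqrt{\ell/(NT)}$.

In both cases Lemma 5 of the Appendix applies, and $\eta/T\le c\sqrt{\ell/(NT)}$.

Block $j$ of $\mathcal K_p$ is a product of $p-j$ factors. Replace them one at a time by their estimates. By Lemma 5, the error in this block is at most
$$c\varrho^{p-j}\sum_{k=j}^{p-1}(\epsilon+\varrho^k\eta)\le c(p-j)\varrho^{p-j}\epsilon+c\varrho^p\eta,$$
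where $\varrho<1$. Since $f$ is fixed, $p\varrho^p\le c/T$. Summing over $j$ gives
$$\|\hat{\mathcal K}_p-\mathcal K_p\|\le c\epsilon+c\eta/T\le c\sqrt{\ell/(NT)}.\tag{15}$$
Lemma 5 also gives $\|\mathcal K_p\|\le c$, and Proposition 5 gives $\|\hat{\mathcal O}_f-\mathcal O_f\|\le c\epsilon$. The theorem follows from (2). ∎

**Interpretation of Theorem 1.**

*Trajectory length.* Even for $\mu=0$, the rate improves on [1, Theorem 1] by a factor of at least $\sqrt T$. The requirement $N\ge8mp+16\ell$ of that theorem becomes $N\ge g(A)$ and $NT\ge c\ell$. The gain is possible although $G$ depends on $\Sigma_0$, for which there are only $N$ samples, because that dependence decays exponentially in $p$.

*Initial mean and stability.* For fixed $T$, centering the data would already remove the mean from the regression in [1]. Theorem 1 also covers growing $T$, including a fixed number of exponentially diverging trajectories. The estimator is not told $\mu$, $g(A)$ or whether the system is stable.

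*Constants.* Our constant is not explicit, and we make no optimality claim in $n$ or $m$. The improvement is in the dependence on $N$, $T$ and $\mu$, and in the hypotheses.

The same argument bounds the system matrices without homogeneity.

**Theorem 2 (Error of the system matrices).** *Let Assumptions 1–3 hold, and suppose $\sum_iT_i\ge c\log(1/\delta)$. With probability at least $1-\delta$, the limit $\hat K=\lim_k\hat K_k$ exists and, for some orthogonal $\mathcal T$,*
$$\|\hat A-\mathcal T^*A\mathcal T\|+\|\hat C-C\mathcal T\|+\|\hat K-\mathcal T^*K\|\le c\sqrt{\frac{\log(1/\delta)}{\sum_iT_i}}.$$
*For homogeneous data, the same bound holds for $\|\hat K_{p-1}-\mathcal T^*K_{p-1}\|$.*

*If $r=n$, $T_N\ge3n+1$ and Algorithm 2 is run with $W_0=0$, the displayed bound holds for any joint law of the initial states that is independent of the noise. Its constant then depends only on $(A,C,Q,R)$.*

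*Proof.* We have $M\ge\sum_iT_i/(6n)$, so Proposition 5 gives the bounds on $\hat A$ and $\hat C$. If $W_0=0$, then $\hat P_0=\Sigma$ and Lemma 5 applies to (14). The other choice of $W_0$ was treated in Theorem 1. Lemma 5 gives the bound on $\hat K$, and the last block of (15) gives the bound on $\hat K_{p-1}$.

For the final claim, condition on the initial states. This is the model with $\Sigma_0=0$ and $\mu_i=x_0^i$, and for $r=n$ no constant depends on the means. ∎

Our last result shows that the rate and both thresholds are sharp. It uses $\operatorname{tr}A$, which is invariant under similarity, so the lower bounds apply to the error in $A$ in every basis.

**Theorem 3 (Lower bounds).** *Consider homogeneous data from systems of order $n$ satisfying Assumptions 1 and 2. In the statements about $G$, let $p\ge2$.*

*(a) Let $A=aI$, $C=Q=R=I$ and $x_0=0$, with $a$ uniform on $[1/4,3/4]$. Let $\delta<1/8$ and suppose $s:=\sqrt{\log(1/(8\delta))/(nNT)}\le1/4$. For any estimators, each of the events $\|\hat G-G\|\ge s/4$ and $|\operatorname{tr}\hat A-\operatorname{tr}A|\ge ns/2$ has probability at least $\delta$.*

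*(b) Let $1\le N<g\le n$. No estimator of $G$ or of $\operatorname{tr}A$ is consistent, as $T\to\infty$, at every system with $g(A)\le g$.*

*(c) If $T\le2n$, there are two strictly stable systems with different eigenvalues whose data have the same law for every $N$.*

*Proof.* In (a) and (b), $C=I$ and both $A$ and $Q$ are invertible. Hence $K$ is invertible and the assumptions hold. Also, $K_{p-1}$ is a block of $G$.

(a) In each coordinate, $P_{k+1}=1+a^2P_k/(1+P_k)$ and $K_k=aP_k/(1+P_k)$. Thus $P_{p-1}$ is at least one and nondecreasing in $a$. Increasing $a$ by $s$ changes $G$ by at least $s/2$ and $\operatorname{tr}A$ by $ns$.

For $a\le1/2$, the Kullback–Leibler divergence from $a$ to $a+s$ is at most that of the state trajectories:
$$\mathrm{KL}\le\tfrac12s^2N\sum_{t<T}\mathbb E\|x_t\|^2\le ns^2NT.$$
By the Bretagnolle–Huber inequality [19], the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. If $e(a)$ is the probability of either stated event at $a$, then $e(a)+e(a+s)\ge4\delta$. Integrating over $[1/4,1/2]$ gives $2\int_{1/4}^{3/4}e(a)\,da\ge\delta$.

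(b) We may take $N=g-1$. We may also take $n=g$, since independent stable coordinates common to all the systems can be appended. Let $C=R=I$ and $x_0=0$. Compare $(A,Q)=(2I,I)$ with
$$A_u=2I-\tfrac32uu^*,\qquad Q_u=I-\tfrac34uu^*,$$
where $u$ is uniform on the unit sphere. The traces differ by $3/2$. The gain $u^*K_{p-1}u$ is at least $1$ for the first system and below $1/2$ for the second, so the matrices $G$ differ by at least $1/2$.

Reveal the states up to time $T$ to the estimator. The two laws differ only in the coordinate $z_t=u^*x_t$. The ratio of its transition densities is
$$2\exp\!\big(-\tfrac12(2z_{t+1}-z_t)^2+\tfrac12(z_{t+1}-2z_t)^2\big)=2\exp\!\big(-\tfrac32(z_{t+1}^2-z_t^2)\big).$$
The product telescopes. The likelihood ratio of the mixture over $u$ against the first system is therefore
$$\mathcal L=2^{NT}\int\exp\!\big(-\tfrac32\|X_T^*u\|^2\big)\,du,$$
where $X_T$ collects the $N$ final states.

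Under the first system, $X_T=\sqrt{(4^T-1)/3}\,Z$ with $Z$ a standard Gaussian $g\times(g-1)$ matrix. Choose a unit vector $u_0$ with $Z^*u_0=0$. The cap $\|u-u_0\|\le2^{-T}$ has measure at least $\kappa2^{-NT}$, where $\kappa\in(0,1]$ depends only on $g$. On this cap the integrand is at least $e^{-\|Z\|^2/2}$. The error probabilities of any test thus sum to at least
$$\mathbb E\min\{1,\mathcal L\}\ge\kappa\,\mathbb Ee^{-\|Z\|^2/2}>0,$$
uniformly in $T$. By dominated convergence, an estimator consistent at all these systems would give a test whose two errors vanish. This is a contradiction.

(c) Take distinct $\lambda_j\in(0,1)$ and weights $\pi_j>0$. Let
$$A=\operatorname{diag}(\lambda_j),\quad C=[1\ \cdots\ 1],\quad\Sigma_0=\operatorname{diag}(\pi_j),\quad Q=\Sigma_0-A\Sigma_0A^*,$$
with $\mu=0$ and $R>0$. Assumption 1 holds. If row $j$ of $K$ were zero, the Riccati equation would force row $j$ of $P$ to equal that of $\Sigma_0$. Row $j$ of $K$ would then be $\lambda_j\pi_j/(CPC^*+R)\ne0$, a contradiction. So Assumption 2 holds.

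The output is a stationary Gaussian process with autocovariances $s_k+R\mathbf 1_{\{k=0\}}$, where $s_k=\sum_j\pi_j\lambda_j^k$. The Jacobian of $(\pi,\lambda)\mapsto(s_0,\dots,s_{2n-1})$ is a confluent Vandermonde matrix times an invertible diagonal matrix, so the map is locally invertible.

We can therefore increase $s_0$ slightly, keep $s_1,\dots,s_{2n-1}$ fixed, and decrease $R$ by the same amount. The law of $2n$ outputs is unchanged. The eigenvalues must change, since otherwise $s_1,\dots,s_n$ would determine $\pi$, and hence $s_0$. ∎

**Remark 1.** The alternatives in (b) reflect an eigenvalue in the unit circle. They are suggested by the hidden stationary component that explains the failure of single-trajectory least squares in [10], [11]. Part (b) concerns the whole class $g(A)\le g$, so prior knowledge may permit fewer trajectories. Part (c) concerns the system matrices only, since $G$ is a regression coefficient and is identifiable at any length.

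## VI. Conclusion and future work

Once there are $g(A)$ trajectories of length at least $2n+1$, the total number of samples governs the worst-case rate for learning an autonomous linear system. This holds for the predictor and for the system matrices, for every spectral radius and initial mean, and neither threshold can be lowered in general. The optimal dependence on the dimensions and the extension to non-Gaussian noise remain open.

## Appendix

### A. Auxiliary results

**Lemma 4.** *The following hold for random positive semidefinite matrices of size $d\le n$.*

*(a) $U\lesssim\mathbb EU$.*

*(b) If the $V_j$ are deterministic and $V_j\lesssim U_j$ with a common constant, then $\sum_jV_j\lesssim\sum_jU_j$. The new constant does not depend on the number of terms, and no independence is needed.*

*(c) If $\mathbb E\operatorname{tr}U\le c$ and $\mathbb P(\det U\le s)\le cs^{1/c}$ for $s\in(0,1)$, then $I\lesssim U$.*

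*Proof.* (a) The range of $U$ lies in that of $\mathbb EU$ almost surely. Apply Markov's inequality to $\operatorname{tr}((\mathbb EU)^\dagger U)$, whose mean is at most $d$.

(b) Fix $s\in(0,1)$ and put $V=\sum_jV_j$. Let $V'$ be the sum of those $V_j$ for which $V_j\preceq c(2d/s)^cU_j$ fails. Each failure has probability at most $s/(2d)$, so $\mathbb E\operatorname{tr}(V^\dagger V')\le s/2$. With probability at least $1-s$ we therefore have $V'\preceq V/2$, and then
$$V\preceq2(V-V')\preceq2c(2d/s)^c\sum_jU_j.$$

(c) Use $\lambda_{\min}(U)\ge\det U/(\operatorname{tr}U)^{d-1}$ and Markov's inequality for the trace. ∎

**Lemma 5.** *For each $b\ge\|\Sigma_0\|$ there are $c$, $s_0>0$ and $\varrho\in(0,1)$ with the following property. Suppose every component of $\hat\theta$ is within $s\le s_0$ of $\theta$, the matrices $\hat Q,\hat R$ are symmetric, and $-s_0I\preceq\hat P_0\preceq bI$. Then (14) is well defined and, for all $k\ge j\ge0$,*
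$$\|\hat K_k-K_k\|\le c\big(s+\varrho^k\|\hat P_0-\Sigma_0\|\big),$$
$$\|(\hat A-\hat K_{k-1}\hat C)\cdots(\hat A-\hat K_j\hat C)\|\le c\varrho^{k-j}.$$
*The product bound also holds for the true system. Both sequences of gains are bounded by $c$, and $\hat K_k$ converges to a limit within $cs$ of $K$.*

*Proof.* Let $\mathcal R_{\hat\theta}$ be the map $\hat P_k\mapsto\hat P_{k+1}$ in (14). Because $R\succ0$, this map and the gain are jointly smooth in $(\hat\theta,\hat P_k)$ near $\{\theta\}\times\{P'\succeq0\}$.

Choose an invertible $F$ and $\varrho<1$ with $\|F(A-KC)F^{-1}\|<\varrho$. Measure symmetric matrices by $\|F(\cdot)F^*\|$ and closed-loop matrices by $\|F(\cdot)F^{-1}\|$. Both norms are equivalent to the spectral norm.

The derivative of $\mathcal R_\theta$ at $P$ is $Z\mapsto(A-KC)Z(A-KC)^*$, which has norm below $\varrho$. Hence there are a closed ball $\mathbb B$ around $P$ and an $s_0>0$ such that, for $s\le s_0$:

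- $\mathcal R_{\hat\theta}$ maps $\mathbb B$ into itself and is a $\varrho$-contraction there;
- all the associated closed-loop matrices have norm at most $\varrho$.

For $P'\succeq0$, the matrix $\mathcal R_\theta(P')$ is the minimum over $K'$, in the semidefinite order, of $(A-K'C)P'(A-K'C)^*+Q+K'RK'^*$. Thus $\mathcal R_\theta$ is monotone. Its iterates from $0$ and from $bI$ both tend to $P$. So some fixed number $k_0$ of iterations maps $\{0\preceq P'\preceq bI\}$ into the ball around $P$ of half the radius of $\mathbb B$.

By compactness, we may decrease $s_0$ so that the first $k_0$ iterates and gains are defined and Lipschitz on the compact convex set of allowed $(\hat\theta,\hat P_0)$, and so that $\hat P_{k_0}\in\mathbb B$. For $k\ge k_0$ we then have
$$\|\hat P_{k+1}-P_{k+1}\|\le\varrho\|\hat P_k-P_k\|+cs.$$
Iterating gives the bound on the gains. In each product, at most $k_0$ factors have norm above $\varrho$, and those are bounded. This proves the product bound, and the true system is the case $(\hat\theta,\hat P_0)=(\theta,\Sigma_0)$. Convergence follows from the contraction property, and letting $k\to\infty$ bounds the limit. ∎
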